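# Building Transitivity into Any Node Embedding Model: A Sharp Threshold at √n Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Some node embedding models, such as boxes, predict a transitive relation whatever their parameters are. Others, such as dot products, do not. We ask how much space such a guarantee costs. Say that a model on $n$ nodes has *$\varepsilon$-transitivity bias* if every embedding predicts a digraph within $\varepsilon n^2$ edits of a transitively closed one. We prove that any model with $k$ bits per node can be given this bias with $\sqrt n\cdot\mathrm{poly}(k,\log n,1/\varepsilon)$ bits per node, while still representing all of its hierarchies exactly.

The exponent $1/2$ is optimal over all energy functions. We construct hierarchies that dot products represent exactly with $O(\log n)$ bits per node. For a suitable $\varepsilon=n^{-o(1)}$, the best F1 score that a biased model can guarantee on them stays at $2/3+o(1)$ from $O(\log n)$ up to $n^{1/2-o(1)}$ bits, and equals $1$ from $n^{1/2+o(1)}$ bits. The lower bound includes every exactly transitive model, even one with $n^{1-o(1)}$ bits of trainable decoder weights.

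## 1 Introduction

Take the hierarchy *animal* → *dog* → *poodle*. Show a model the two consecutive edges, and show it that their reversals are absent. A box embedding that fits these four entries must also predict *animal* → *poodle*, because containment is transitive. A dot-product model need not. Rozonoyer et al. [2024] call this property of boxes *transitivity bias*. They prove that it lets a model recover any hierarchy from a minimal set of adjacency entries.

Boxes pay for this bias, since some hierarchies force their dimension to be linear in $n$ [Dushnik and Miller, 1941]. That could be a defect of one particular geometry, and a better energy function might be both transitive and as compact as any unconstrained model. This leads to a question about all models at once: **how many bits per node does it take to build transitivity into a compact model?**

We answer it when transitivity is required up to a small fraction of the adjacency matrix (Section 2.2). We first convert an arbitrary model into a biased one with about $\sqrt n$ bits per node (Section 3). We then construct hierarchies on which no biased model of substantially smaller size exceeds F1 score $2/3+o(1)$ (Sections 4.1–4.3). One extra bit already achieves $2/3$, so both the position and the height of the jump are determined (Section 4.4). For exact transitivity the lower bound holds, but we do not obtain a matching upper bound (Section 5). Earlier work and the sources of our techniques are discussed in Appendix A.

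## 2 Background

Write $[n]=\{1,\dots,n\}$, with $n\ge2$.

### 2.1 Digraphs and Hierarchies

Digraphs have node set $V=[n]$, and self-loops are ignored. A *hierarchy* is a transitively closed acyclic digraph. An *edit* changes one adjacency entry.

For a predicted digraph and a target $G=(V,E)$, let TP, FP and FN count true positives, false positives and false negatives. Then
$$\mathrm{F1}=\frac{2\,\mathrm{TP}}{\mathrm{TP}+|E|+\mathrm{FP}},$$
with $\mathrm{F1}=1$ if both digraphs are empty.

### 2.2 Node Embedding Models and Their Bias

**Definition 1.** A **model** with $b$ bits per node and $g$ shared bits consists of sets $Z,\Omega$ with $|Z|\le2^b$ and $|\Omega|\le2^g$, and an arbitrary rule $\rho(\omega,u,v,z,z')\in\{0,1\}$. An **embedding** is a choice of $\omega\in\Omega$ and of labels $\theta:V\to Z$. It **predicts** $u\to v$ when $\rho(\omega,u,v,\theta(u),\theta(v))=1$. The model **represents** $G$ if some embedding predicts exactly $G$.

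Every finite-precision energy function with a threshold is such a model. The shared parameter can hold the threshold, temperatures or the weights of a neural decoder. When shared bits are not mentioned, $g=0$ and we omit $\omega$.

**Definition 2.** A model has **$\varepsilon$-transitivity bias** if the digraph predicted by every embedding can be made transitively closed with at most $\varepsilon n^2$ edits.

The case $\varepsilon=0$ is the bias of Rozonoyer et al. [2024], taken at the threshold used to predict edges.

**Example 1.** Hard boxes have $0$-transitivity bias. So do bit vectors, which label a node by a subset of $V$ and test containment. Bit vectors represent every hierarchy with $n$ bits per node. The vector similarity model predicts $u\to v$ when $\langle\theta(u)_{\rm out},\theta(v)_{\rm in}\rangle\ge0$, and in general has no such bias.

**Remark 1.** The rule may read the names $u,v$. This strengthens our lower bound, and our upper bound needs it. Indeed, if a rule ignores names and has one intransitive triple of labels, then giving each of these labels to a third of the nodes forces $\lfloor n/3\rfloor^2$ edits.

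## 3 Adding Transitivity Bias to an Arbitrary Model

**Theorem 1.** *Let $0<\varepsilon<1$, and let $\mathcal M$ be any model with $k$ bits per node. There is a model with $\varepsilon$-transitivity bias and*
$$O\big((k+\log n)^2\,\varepsilon^{-3}\sqrt n\,\log n\big)$$
*bits per node that represents every hierarchy represented by $\mathcal M$.*

We encode the whole original embedding in a bivariate polynomial and give each node one row and one column of it. An edge is predicted only between nodes whose pieces agree. Each node also carries short certificates about the encoded embedding, and every partner checks these at one point. We construct a model with $7\varepsilon$-transitivity bias, which suffices after rescaling $\varepsilon$.

### 3.1 Tables and Audits

Set
$$K=\lceil k\rceil+\lceil\log_2n\rceil,\qquad h=\lceil128/\varepsilon\rceil,\qquad D=\lfloor\sqrt n/h^3\rfloor .$$
If $D<\ln n$ or $K>n^{1/4}$, the bound in Theorem 1 is $\Omega(n)$ and bit vectors suffice. Assume that neither holds.

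Encode pairs $(u,z)$ as $K$-bit strings. Put $R(x,y)=1$ if $x=y$, or if $x,y$ encode $(u,z),(v,z')$ with $u\ne v$ and $\rho(u,v,z,z')=1$. Otherwise put $R(x,y)=0$.

Let $S=\lceil n/D^2\rceil$. The elements of $[S]\times[D]\times[D]$ are called *slots*, and there are at most $2n$ of them. Give each node $w$ its own slot $(s_w,i_w,j_w)$.

**Definition 3.** A **table** $A$ places a $K$-bit string in every slot. Let $A_w$ be the string in the slot of $w$. Write $x\succeq_Ay$ if $R(y,a)\le R(x,a)$ for every string $a$ in the table. A pair $(u,w)$ is a **mismatch** if exactly one of the statements $R(A_u,A_w)=1$ and $A_u\succeq_AA_w$ holds.

The *table of an embedding* $\theta$ of $\mathcal M$ has $A_w=(w,\theta(w))$, with copies of $A_1$ in the spare slots.

**Proposition 1.** *The relation $\succeq_A$ is transitive for every table. If $\theta$ predicts a hierarchy, then its table has no mismatch.*

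*Proof.* The first claim is transitivity of set inclusion. For the second, $R$ is reflexive and transitive on the strings of the table. By transitivity, $R(A_u,A_w)=1$ implies $A_u\succeq_AA_w$. Taking $a=A_w$ gives the converse. □

Each node $u$ will audit a fixed set $\Gamma(u)\subseteq V$ containing $u$. Call $u$ *deceived* by a table if more than $\varepsilon n$ pairs $(u,w)$ are mismatches, but none of them has $w\in\Gamma(u)$.

**Proposition 2.** *There are sets $\Gamma(u)$ of size $O(Kh^4)$ such that every table deceives at most $\varepsilon n/h^2$ nodes.*

*Proof.* Let $\Gamma(u)$ consist of $u$ and $r=\lceil(2K+1)h^2/\varepsilon^2\rceil$ independent uniform nodes. A fixed table deceives different nodes independently, each with probability at most $e^{-\varepsilon r}$. There are at most $2^{2nK}$ tables and $2^n$ node sets. The failure probability is therefore at most $2^{(2K+1)n}e^{-\varepsilon^2rn/h^2}<1$. □

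### 3.2 The New Model

Fix a prime $2n<p\le4n$ and regard nodes as elements of $\mathbb F_p$. Polynomials may be vector-valued, with products taken coordinatewise. Let $\Pi(X)=\prod_{i\in[D]}(X-i)$.

Given a table, interpolate $f=(f_1,\dots,f_S)$ so that $f_s(i,j)$ is the string in slot $(s,i,j)$. For each $j\in[D]$, the polynomial $f(X,j)^2-f(X,j)$ is divisible by $\Pi$. Interpolating the quotients gives $f^*$ with
$$f(X,j)^2-f(X,j)=\Pi(X)\,f^*(X,j)\qquad(j\in[D]).\tag{1}$$
The *encoding* $F=(f,f^*)$ has degree less than $D$ in each variable and takes values in $\mathbb F_p^{2SK}$.

For strings $x,y$, let $\varphi_{x,y}$ be the multilinear polynomial that equals $R(y,a)(1-R(x,a))$ at each $a\in\{0,1\}^K$. Given strings $x_{uw}$ for $w\in\Gamma(u)$, the *probes* of $u$ are
$$P(Y)=F(u^D,Y),\qquad P'_w(Y)=f_{s_w}(i_w,Y),\qquad P''_w(Y)=\sum_{s\in[S]}\sum_{i\in[D]}\varphi_{x_{uu},x_{uw}}\big(f_s(i,Y)\big).$$
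These formulas make sense for any $F$ of the same format. The first two probes have degree less than $D$, and the third has degree less than $KD$. The value of any probe at $Y=v$ can be computed from the column $F(X,v)$.

If $f$ takes the values of a table $A$ on the slots, then $\sum_{j\in[D]}P''_w(j)$ counts the slots that refute $x_{uu}\succeq_Ax_{uw}$. There are fewer than $p$ slots, so
$$\sum_{j\in[D]}P''_w(j)=0\iff x_{uu}\succeq_Ax_{uw}.\tag{2}$$

A label for $u$ in the new model is any collection of data of the following form:

- a *row* $r_u(Y)$ and a *column* $c_u(X)$, of degree less than $D$ and with values in $\mathbb F_p^{2SK}$;
- a string $x_{uw}\in\{0,1\}^K$ for each $w\in\Gamma(u)$;
- polynomials $\tilde P,\tilde P'_w,\tilde P''_w$, called *claims*, with the same formats and degree bounds as the probes.

This amounts to $O(SKD+Kh^4\cdot KD)=O(K^2h^3\sqrt n)$ field elements, as required. Algorithm 1 is the new rule.

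---

**Algorithm 1** AUDITEDDECODER

**Require:** distinct nodes $u,v$ and their labels.

1. Run these local tests on $u$, and likewise on $v$.
   - **(L1)** Writing $r_u=(r,r^*)$, check $r(j)^2-r(j)=\Pi(u)\,r^*(j)$ for all $j\in[D]$.
   - **(L2)** Check $\tilde P(u)=c_u(u^D)$.
   - **(L3)** Check $\tilde P'_w(j_w)=x_{uw}$ for all $w\in\Gamma(u)$.
   - **(L4)** For all $w\in\Gamma(u)$, check that $R(x_{uu},x_{uw})=1$ exactly when $\sum_{j\in[D]}\tilde P''_w(j)=0$.
2. Check $r_u(v)=c_v(u)$. Check that each claim of $u$, evaluated at $v$, equals the probe value computed from $c_v$.
3. Repeat step 2 with $u$ and $v$ exchanged.
4. Call $(u,v)$ *accepted* if all checks pass. **Return** $1$ if $(u,v)$ is accepted and $R(x_{uu},x_{vv})=1$, and $0$ otherwise.

---

**Proposition 3.** *The new model represents every hierarchy that $\mathcal M$ represents.*

*Proof.* Let $A$ be the table of a representing embedding and $F$ its encoding. Take $r_u=F(u,\cdot)$, $c_u=F(\cdot,u)$ and $x_{uw}=A_w$, and let the claims be the true probes. Test (L1) follows from (1). Test (L4) follows from (2) and Proposition 1. The other checks hold by definition. Every pair is accepted, so the predictions are those of $\mathcal M$. □

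### 3.3 Transitivity Bias of AUDITEDDECODER

An arbitrary embedding need not come from one polynomial. Say that $F$ *explains* $(u,v)$ if $r_u=F(u,\cdot)$ and $c_v=F(\cdot,v)$. The following lemma is proved in Appendix B.

**Lemma 1.** *Let $h=\lceil128/\varepsilon\rceil$, $D\ge\ln n$ and $n\ge h^4D^2$. For $u\in[n]$, let $r_u,c_u$ be polynomials of degree less than $D$ over a field of characteristic $p>n$. Suppose $r_u(v)=c_v(u)$ on a set of at least $\varepsilon n^2$ pairs. Then some $F$ of degree less than $D$ in each variable explains at least $n^2/h^2$ pairs of that set.*

The lemma applies to our vector-valued polynomials, by identifying $\mathbb F_p^{2SK}$ linearly with an extension field of $\mathbb F_p$.

*Proof of Theorem 1.* Fix any embedding of the new model. Apply Lemma 1 repeatedly to the accepted pairs not yet explained, until fewer than $\varepsilon n^2$ remain. This gives distinct polynomials $F^{(1)},\dots,F^{(J)}$ with $J\le h^2$, each explaining at least $n^2/h^2$ accepted pairs.

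*Each polynomial contains a table.* At least $n/h^2\ge2D$ nodes have a row of $F^{(\ell)}$ and pass (L1). Both sides of (1) have degree less than $2D$, so $F^{(\ell)}$ satisfies (1). Its $f$-part is therefore Boolean on the slots and defines a table $A^{(\ell)}$.

*Clusters.* Call $u$ *ambiguous* if two of the polynomials agree at $(u^D,u)$. The substitution $F\mapsto F(Y^D,Y)$ is injective on polynomials of our format, and its output has degree less than $D^2$. Hence at most $J^2D^2\le n/h^2$ nodes are ambiguous.

Let $C_\ell$ consist of the unambiguous nodes that pass the local tests and whose row, column and claims are all the true ones for $F^{(\ell)}$. These clusters are disjoint, and every pair inside a cluster is accepted.

*Almost all accepted pairs lie inside clusters.* Say that $\ell$ *confirms* $u$ if $F^{(\ell)}$ explains at least $KD$ accepted pairs $(u,v)$. In that case each claim of $u$ agrees with the corresponding probe of $F^{(\ell)}$ at $KD$ points, so they are equal.

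Call an accepted pair $(u,v)$ *settled by $\ell$* if $F^{(\ell)}$ explains it and $\ell$ confirms $u$. At most $\varepsilon n^2+nJKD\le2\varepsilon n^2$ accepted pairs are unsettled.

Suppose that $(u,v)$ is settled by $\ell$, that $(v,u)$ is settled by $\ell'$, and that neither node is ambiguous. By (L2),
$$F^{(\ell)}(u^D,u)=\tilde P(u)=c_u(u^D)=F^{(\ell')}(u^D,u).$$
Thus $\ell=\ell'$ and $u,v\in C_\ell$. Acceptance is symmetric, so at most $4\varepsilon n^2+2n^2/h^2\le5\varepsilon n^2$ accepted pairs fail to lie inside a cluster.

*A nearby transitive digraph.* Let $H$ contain $u\to v$ when $u,v$ lie in the same cluster $C_\ell$ and $A^{(\ell)}_u\succeq_{A^{(\ell)}}A^{(\ell)}_v$. It is transitively closed by Proposition 1. On pairs not inside a cluster, it differs from the prediction at most $5\varepsilon n^2$ times.

Let $u\in C_\ell$. By (L3), $x_{uw}=A^{(\ell)}_w$ for all $w\in\Gamma(u)$. Inside $C_\ell$, the prediction therefore differs from $H$ exactly on mismatches. By (L4) and (2), no pair $(u,w)$ with $w\in\Gamma(u)$ is a mismatch. So either $u$ begins at most $\varepsilon n$ mismatches, or $A^{(\ell)}$ deceives it. By Proposition 2, at most $J\varepsilon n/h^2\le\varepsilon n$ nodes are deceived in total. The clusters contribute at most $2\varepsilon n^2$ differences, for a total of $7\varepsilon n^2$. □

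## 4 Optimality of the Square Root

**Theorem 2.** *Take either*

- *(a) $d=\lceil32\ln n/\ln\ln n\rceil+1$ and $\gamma=250/\ln\ln n$, or*
- *(b) a fixed integer $d\ge50$ and $\gamma=40/d$.*

*For large $n$ there is a random digraph $G_n$ on $n$ nodes with the following properties.*

1. *A single vector similarity model, of dimension $d+3$ and with $O(\log n)$ bits per node, represents every outcome. With probability at least $1-1/n$, the outcome is a hierarchy.*
2. *Fix any model with $n^{-\gamma}$-transitivity bias and $b^2+g\le n^{1-\gamma}$. With probability $1-o(1)$ it does not represent $G_n$. In case (a), with probability $1-o(1)$ all of its embeddings have $\mathrm{F1}\le2/3+o(1)$.*

*The $o(1)$ terms do not depend on the model.*

We sample $G_n$ from a population that is far from transitive, but whose intransitive triples are too rare to appear in the sample. A small model that fits the sample must also fit the population, and its bias prevents this.

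### 4.1 Hierarchies from Points on a Sphere

Let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^d$. Set
$$\delta=\tfrac1{40}\,n^{-8/(d-1)},\qquad\xi=\delta/(20d^2).$$
Obtain $\hat a$ from a unit vector $a$ by rounding each coordinate toward zero to a multiple of $1/\lceil\sqrt d/\xi\rceil$. Rounding changes inner products by at most $2\xi$. The set $\mathcal X$ of rounded vectors has $\ln|\mathcal X|=O(d\ln(d/\delta))=O(\log n)$.

For $i,j\in[3]$ define thresholds
$$t_{12}=t_{23}=\tfrac1{\sqrt2}-2\xi,\qquad t_{13}=\delta,\qquad t_{ij}=2\text{ otherwise}.$$
Call $(a,a')$ an *$ij$-edge* if $\langle\hat a,\hat a'\rangle\ge t_{ij}$. For independent $a,a'\sim\sigma$, let $q$ be the probability of a 12-edge and $q'$ that of a 13-edge. Let $q_0=\Pr[\langle a,a'\rangle\ge1/\sqrt2]$. Appendix C proves the following estimates.

**Lemma 2.**

1. *We have $4^{-d}\le q_0\le1/(100d^2)$, $\;q_0\le q\le(1+1/d)q_0$, and $q'\le de^{-d\delta^2/4}$.*
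2. *For independent $a_1,a_2,a_3\sim\sigma$, the probability that $(a_1,a_2)$ is a 12-edge, $(a_2,a_3)$ is a 23-edge and $(a_1,a_3)$ is not a 13-edge is at most $n^{-4}$.*
3. *There is a law $\tau$ on triples under which $(a_1,a_2)$ is always a 12-edge and $(a_2,a_3)$ is always a 23-edge. Relative to $\sigma\otimes\sigma$, these two pairs have density at most $1/q_0$, and $(a_1,a_3)$ has density at most $3d$. The probability $\kappa$ that $(a_1,a_3)$ is not a 13-edge satisfies $\kappa\ge\max\{\delta/2,\,1-3dq'\}$.*

Split $V$ into layers with
$$|V_1|=|V_3|=m=\lfloor d^2q_0n\rfloor,\qquad|V_2|=m'=n-2m.$$
For large $n$ we have $m'\ge n/2\ge m\ge4^{-d}n$. Draw a point $a_u\sim\sigma$ independently for every node. For $u\in V_i$ and $v\in V_j$, let $G_n$ contain $u\to v$ when $(a_u,a_v)$ is an $ij$-edge.

*Proof of Theorem 2, part 1.* All edges go from a lower-numbered layer to a higher-numbered one. By Lemma 2(2) and a union bound, $G_n$ is a hierarchy with probability at least $1-1/n$. For $u\in V_i$ take
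$$\theta(u)_{\rm out}=(\hat a_u,-t_{i1},-t_{i2},-t_{i3}),\qquad\theta(u)_{\rm in}=(\hat a_u,\mathbf e_i),$$
where $\mathbf e_i$ is the $i$th basis vector of $\mathbb R^3$. The dot products are $\langle\hat a_u,\hat a_v\rangle-t_{ij}$, and there are only $3|\mathcal X|$ labels. □

### 4.2 From the Sample to the Population

A *site* of layer $i$ is an element of $V_i\times\mathcal X$. Let $\pi_i$ be the law of $(u,\hat a)$, where $u\in V_i$ is uniform and $a\sim\sigma$ is independent of $u$. Let $\hat\pi_i$ be uniform on the sampled sites $(u,\hat a_u)$ with $u\in V_i$.

Fix a model. For layers $i<j$, fix any cost in $[0,B]$ that depends on $\omega$, on a site from each of the two layers, and on the labels of these sites. For distributions $\mu_1,\mu_2,\mu_3$ on the sites of the three layers, let $\mathrm{val}(\mu_1,\mu_2,\mu_3)$ be the minimum of the sum of the three expected costs. The sites are drawn independently, and the minimum is over $\omega$ and all maps $\lambda$ from sites to $Z$.

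**Lemma 3.** *Let $L=b+\ln(2n|\mathcal X|)$ and $0<\eta<1$. If $g+4L^2/\eta^2\le m\eta^2$, then with probability at least $1-3e^{-m\eta^2}$,*
$$\mathrm{val}(\hat\pi_1,\hat\pi_2,\hat\pi_3)\ge\mathrm{val}(\pi_1,\pi_2,\pi_3)-18B\eta .$$

*Proof.* We replace one distribution at a time. Fix $\mu_2,\mu_3$. Given $\omega$ and labels on layers 2 and 3, let $\psi(s,z)\in[0,2B]$ be the sum of the two expected costs involving a site $s$ of layer 1 with label $z$. Optimal labels on layer 1 contribute the average of $\Psi(s)=\min_z\psi(s,z)$.

Estimate $\psi$ from $t=\lceil L/\eta^2\rceil$ independent draws from $\mu_2\otimes\mu_3$. By Hoeffding's inequality, the probability that some $(s,z)$ has error above $2B\eta$ is at most $2n|\mathcal X|2^be^{-2t\eta^2}<1$. Hence $\Psi$ is uniformly within $2B\eta$ of a function determined by $\omega$ and $2t$ labelled sites. These functions take values in $[0,2B]$ and form a fixed family of size at most
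$$e^{g+2tL}\le e^{m\eta^2}.$$

The points $a_u$ are independent. So for each function in the family, its $\hat\pi_1$-average is more than $2B\eta$ below its $\pi_1$-average with probability at most $e^{-2m\eta^2}$. Outside an event of probability $e^{-m\eta^2}$, every $\Psi$ therefore satisfies $\mathbb E_{\hat\pi_1}\Psi\ge\mathbb E_{\pi_1}\Psi-6B\eta$. Adding the cost between layers 2 and 3 and minimizing gives
$$\mathrm{val}(\hat\pi_1,\mu_2,\mu_3)\ge\mathrm{val}(\pi_1,\mu_2,\mu_3)-6B\eta .$$
The same argument applies to each layer. Use it three times, conditioning on the samples already drawn. □

### 4.3 The Lower Bound

*Proof of Theorem 2, part 2.* Charge $1/q_0$ for a 12-edge or 23-edge that is not predicted. Between layers 1 and 3, charge $3d$ for a predicted pair that is not a 13-edge. All costs are at most $B=4^d$.

*The population value is large.* Fix $\omega$ and a labelling $\lambda$ of all sites. For a triple $(a_1,a_2,a_3)$, consider the embedding that gives each $u\in V_i$ the label $\lambda(u,\hat a_i)$. Choose $u\in V_1$, $v\in V_2$ and $w\in V_3$ uniformly. Every transitively closed digraph satisfies
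$$\Pr[u\not\to v]+\Pr[v\not\to w]+\Pr[u\to w]\ge1 .$$
One edit changes the left side by at most $1/m^2$. For the digraph predicted by this embedding, the left side is thus at least $1-16^dn^{-\gamma}$.

Multiply by the indicator that $(a_1,a_3)$ is not a 13-edge, and average over $\tau$. By the density bounds of Lemma 2(3), each resulting term is at most the corresponding expected cost. Therefore
$$\mathrm{val}(\pi_1,\pi_2,\pi_3)\ge\kappa-16^dn^{-\gamma}.$$

*The sample value is large.* Put $\eta=\delta/(18d\,4^d)$. For large $n$,
$$16^dn^{-\gamma}\le\delta/d\qquad\text{and}\qquad n^{1-\gamma}\log^2n=o(m\eta^4).$$
In case (a), these follow from $4^d\le n^{45/\ln\ln n}$ and $\delta\ge(\ln n)^{-1/4}/40$. In case (b), they follow from $32/(d-1)<40/d$. So Lemma 3 applies, and $m\eta^2\to\infty$.

Every embedding labels the sampled sites. With probability $1-o(1)$, every embedding therefore satisfies
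$$\frac{\mathrm{FN}}{q_0mm'}+\frac{3d\cdot\mathrm{FP}}{m^2}\ \ge\ \kappa-\frac{2\delta}d\ >\ 0 .\tag{3}$$
In particular, none predicts $G_n$ exactly.

*The F1 score in case (a).* Here $d\delta^2/\ln d\to\infty$, so $d^2q'=o(1)$ and $\kappa=1-o(1)$.

The number of edges from $V_1$ to $V_2$ has mean $qmm'$, which is much larger than $n$. Its variance is at most $n$ times its mean, because disjoint pairs are independent. The same holds from $V_2$ to $V_3$. The expected number of edges from $V_1$ to $V_3$ is $q'm^2\le2d^2q'\cdot q_0mm'$. By the inequalities of Chebyshev and Markov, with probability $1-o(1)$,
$$|E|=(2+o(1))\,q_0mm'.$$
Since $3dq_0m'/m\le4/d$ for large $n$, inequality (3) gives
$$\mathrm{FN}+\tfrac4d\,\mathrm{FP}\ge\big(\tfrac12-o(1)\big)|E| .$$
Hence $\mathrm{TP}=|E|-\mathrm{FN}\le(\frac12+o(1))(|E|+\mathrm{FP})$. Substituting into the definition of F1 gives $\mathrm{F1}\le2/3+o(1)$. □

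### 4.4 The Threshold

**Proposition 4.** *Every model with $k$ bits per node has a variant with $k+1$ bits and $0$-transitivity bias that attains $\mathrm{F1}\ge2/3$ on each hierarchy the original represents.*

*Proof.* Linial and Shoshani [2025] prove that the nodes of any hierarchy can be split into two parts so that at least half of the edges go from the first part to the second. Record the part in the extra bit, and keep only predictions that go from the first part to the second. No embedding can then predict a path of length two. With this split, $\mathrm{FP}=0$ and $\mathrm{TP}\ge|E|/2$. □

**Corollary 1.** *Let $\gamma=250/\ln\ln n$. Let $\Phi_n(b)$ be the best F1 score that a single $b$-bit model with $n^{-\gamma}$-transitivity bias can guarantee on all hierarchies represented by the vector model of Theorem 2(a). For an absolute constant $C$ and large $n$,*
$$\Phi_n(b)=\begin{cases}2/3+o(1)&\text{if }C\log n\le b\le n^{1/2-\gamma/2},\\[2pt]1&\text{if }b\ge n^{1/2+4\gamma}.\end{cases}$$

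*Proof.* The first line follows from Proposition 4 and Theorem 2(a). The second is Theorem 1 with $k=O(\log n)$. □

The lower bound also constrains models that are meant to be trained on minimal supports. The minimal support of the three-node chain consists of the four entries described in Section 1.

**Corollary 2.** *Suppose that a rule ignores node names, and that for every $\omega$, any three labels fitting those four entries predict the three-node chain. If the model represents every hierarchy of Theorem 2, then $b^2+g>n^{1-\gamma}$ for large $n$.*

*Proof.* Keep a predicted edge only when its reversal is not predicted. The hypothesis says that the resulting relation on labels is transitive. It still represents every hierarchy that was represented before, so Theorem 2 applies. □

## 5 Limitations

The matching bounds concern approximate bias, with error measured against $n^2$. For exact bias, the cost of converting an $O(\log n)$-bit model lies between $n^{1/2-o(1)}$ and $n$ bits per node, and we have not determined it. Approximate bias does not by itself justify training on a minimal support, since the few edits could fall on that support.

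Our results count bits and do not address coordinates of unlimited precision. They are asymptotic, and their constants are large. AUDITEDDECODER is an algebraic construction that is not designed for gradient descent. The hard hierarchies are synthetic and have $n^{2-o(1)}$ edges in case (a), so the lower bound is compatible with the good performance of boxes on tree-like data.

## 6 Conclusion

Any compact node embedding model can be made nearly transitive at every parameter setting, without losing any hierarchy, using about $\sqrt n$ bits per node. In the worst case no energy function does substantially better. Below that size, on hierarchies that low-dimensional dot products fit perfectly, the best biased model asymptotically only matches the F1 score obtained by discarding half of the edges.

## A Related Work

### A.1 Capacity of Hierarchy Embeddings

Box embeddings are due to Vilnis et al. [2018]. Boratko et al. [2021] compare the capacity and bias of several specific geometries, and Rozonoyer et al. [2024] show how transitivity reduces the training set. Gokhale et al. [2026] bound the dot-product dimension of hierarchies in terms of treewidth and cross-edges. Our bounds differ from these in ranging over all decoding rules.

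### A.2 Labelling Schemes and Universal Posets

An unconstrained model is a reachability labelling scheme. For arbitrary hierarchies, the optimal label length is $n/4+o(n)$ [Bonamy et al., 2021]. An exactly transitive model is essentially a universal poset. Fraigniaud and Korman [2016] use this connection for trees, and Bastide et al. [2025] and Balogh et al. [2026] construct small universal posets for all $n$-element posets. In this language, Theorem 2 gives a family with $O(\log n)$-bit labels for which every universal poset has at least $2^{n^{1/2-o(1)}}$ elements.

The closest lower bound we know is that of Fox and Zhao [2021]. They construct triangle-free graphs with no approximate homomorphism to a small triangle-free graph. Their bound concerns a single graph, and so cannot exceed that graph's own size. Theorem 2 concerns a common target for a family, and its bound is exponential in a power of the number of nodes.

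### A.3 Sources of the Techniques

The probes $P''_w$ adapt the sum-check method [Lund et al., 1992] in the square-root form of Aaronson and Wigderson [2009]. Pairwise checks between messages of length about $\sqrt n$ also appear in Aaronson et al. [2014]. Row-versus-column tests were analysed by Polishchuk and Spielman [1994] and Chiesa et al. [2020]. Our proof of Lemma 1 follows the interpolate-and-factor approach of Arora and Sudan [2003]. We give it in full because we need low agreement with $n$ only quadratic in $D$.

Using convexity to obtain many edge-disjoint but rare triangles goes back to Behrend [1946] and Ruzsa and Szemerédi [1978]. Alon and Fox [2015] apply such constructions to testing comparability graphs. Lemma 3 is a version of subsampling for dense constraint problems [Goldreich et al., 1998; Alon et al., 2003].

## B Proof of Lemma 1

View the given pairs as a bipartite graph between rows and columns. Repeatedly delete any row or column of degree less than $\varepsilon n/4$. At least $\varepsilon n^2/2$ pairs survive. Note that $\varepsilon n/4\ge32n/h\ge32h^3D^2$.

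**Interpolation.** Select each column independently with probability $32hD/(\varepsilon n)$. A surviving row has at least $8hD$ selected neighbours in expectation. By Chernoff's bound, it has fewer than $4hD$ with probability at most $e^{-hD}\le n^{-h}$. By Markov's inequality, at most $64hD/\varepsilon$ columns are selected with probability at least $1/2$. Fix a selection of at most this size in which every surviving row has at least $4hD$ neighbours.

Seek a nonzero $Q(X,Y,W)$ with $\deg_XQ,\deg_YQ<hD$ and $\deg_WQ\le h$, such that $Q(X,v,c_v(X))=0$ for every selected $v$. There are more than $h^3D^2$ coefficients and at most $2hD\cdot64hD/\varepsilon\le h^3D^2$ homogeneous linear conditions. So $Q$ exists.

For a surviving row, $Q(u,Y,r_u(Y))$ has degree less than $2hD$ and at least $4hD$ roots, so it is zero. Each surviving column has at least $2hD$ surviving neighbours, so $Q$ vanishes on it as well.

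**Factoring.** A nonzero polynomial in $X,Y$ of total degree $t$ has at most $tn$ zeros in $[n]^2$. In particular, $Q$ must involve $W$. Let $Q_1,Q_2,\dots$ be its distinct irreducible factors involving $W$, of which there are at most $h$. Let $Q^*$ be their product, and let $Q_0(X,Y)$ be the product of the factors not involving $W$.

Since $p>h$, the polynomial $Q^*$ is separable in $W$. Hence
$$\Delta=Q_0\cdot\mathrm{Res}_W(Q^*,\partial_WQ^*)$$
is nonzero, with total degree at most $4h^2D$. Discard the at most $4h^2Dn\le\varepsilon n^2/4$ pairs at which $\Delta$ vanishes.

Let $(u,v)$ be a remaining pair. Because $Q_0(u,v)\ne0$, some $Q_i$ vanishes on row $u$, and some $Q_{i'}$ vanishes on column $v$. Both vanish at the point $(u,v,r_u(v))$. The resultant lies in the ideal generated by $Q^*$ and $\partial_WQ^*$, so $\partial_WQ^*$ is nonzero at that point. Thus $i=i'$, and $\partial_WQ_i$ is nonzero there.

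Some factor $U=Q_i$ is assigned in this way to at least $\varepsilon n^2/(4h)\ge32n^2/h^2$ pairs. These pairs involve at least $32n/h^2\ge32h^2D^2$ rows, and at least that many columns. It remains to show that $U$ is a constant multiple of $W-F(X,Y)$, with $F$ of degree less than $D$ in each variable.

**Differentiating.** Subscripts on $U$ denote partial derivatives. Let $\mathcal D=U_W\partial_Y-U_Y\partial_W$, and define
$$N_0=W,\qquad N_{j+1}=U_W\,\mathcal DN_j-2j\,N_j\,\mathcal DU_W .$$
Let $w$ be a polynomial or formal power series with $U(X,Y,w)=0$, where $X$ may be specialized to a constant. The chain rule gives
$$U_W(X,Y,w)\cdot\partial_Y\big[G(X,Y,w)\big]=(\mathcal DG)(X,Y,w)$$
for every polynomial $G$. By induction on $j$,
$$U_W(X,Y,w)^{2j}\,\partial_Y^jw=N_j(X,Y,w).\tag{4}$$
Each of our rows has $\partial_Y^Dr_u=0$, so $N_D$ vanishes on it.

We have $\deg_XN_D\le2hD^2$ and $\deg_WN_D\le2hD+1$. If $U$ did not divide $N_D$, then $\mathrm{Res}_W(U,N_D)$ would be nonzero, with $X$-degree at most
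$$h\cdot2hD^2+(2hD+1)\,hD\le5h^2D^2 .$$
But it is divisible by $X-u$ for at least $32h^2D^2$ rows $u$. Hence $U$ divides $N_D$.

**Recovering $F$.** Take one pair $(u,v)$ assigned to $U$. Since $U_W\ne0$ at $(u,v,r_u(v))$, Hensel's lemma gives a power series $w$ in $X-u$ and $Y-v$ such that $U(X,Y,w)=0$ and $U_W(X,Y,w)$ is invertible. By (4), $\partial_Y^Dw=0$. The same argument with columns gives $\partial_X^Dw=0$.

The coefficient of $(X-u)^i(Y-v)^j$ in $w$ therefore vanishes whenever $D\le i<p$ or $D\le j<p$. Let $F$ consist of the terms with $i,j<D$. Then $U(X,Y,F)$ lies in the ideal generated by $(X-u)^p$ and $(Y-v)^p$. Its degree in each variable is less than $2hD<p$, so it is zero. Thus $W-F$ divides the irreducible polynomial $U$, and $F$ explains every pair assigned to $U$. □

## C Proof of Lemma 2

We have $d\ge50$ and $\delta\le1/40$. The angle between two independent uniform unit vectors has density $\sin^{d-2}\phi/I$ on $[0,\pi]$, where $I$ normalizes. Inserting a factor $\cos\phi$ under the integrals gives the lower bounds in
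$$\frac2{d-1}\le I\le\pi,\qquad I_0:=\int_0^{\pi/4}\sin^{d-2}\phi\,d\phi\ge\frac{2^{-(d-1)/2}}{d-1}.$$
Consequently, a cap of angular radius $\alpha$ has measure at most $\alpha^{d-1}$. Also, for $0\le s<1$,
$$\Pr[\langle a,a'\rangle\ge s]\le d\,(1-s^2)^{(d-2)/2}.\tag{5}$$

**Part 1.** We have $q_0=I_0/I\ge4^{-d}$. By (5), $q_0\le d\,2^{-(d-2)/2}\le1/(100d^2)$. A 13-edge has unrounded inner product at least $0.9\delta$, so (5) also gives the bound on $q'$.

Every pair with inner product at least $1/\sqrt2$ is a 12-edge, and every 12-edge has inner product at least $1/\sqrt2-4\xi$. The inner product has density $(1-s^2)^{(d-3)/2}/I$, and $1-s^2\le(1+12\xi)/2$ between these two values. Therefore
$$0\le\frac{q-q_0}{q_0}\le8\xi\,d\,e^{6\xi d}\le\frac1d .$$

**Part 2.** For such a triple, $\langle a_1,a_2\rangle$ and $\langle a_2,a_3\rangle$ are at least $1/\sqrt2-4\xi$, while $\langle a_1,a_3\rangle<\delta+2\xi$. Hence
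$$\|\sqrt2\,a_2-a_1-a_3\|^2=4+2\langle a_1,a_3\rangle-2\sqrt2\,\big(\langle a_1,a_2\rangle+\langle a_2,a_3\rangle\big)\le2\delta+27\xi\le4\delta .$$
Given $a_1$ and $a_2$, this confines $a_3$ to a set of diameter at most $4\sqrt\delta$. Such a set lies in a cap of angular radius $2\pi\sqrt\delta$, whose measure is at most $(40\delta)^{(d-1)/2}=n^{-4}$.

**Part 3.** Draw $(a_1,a_2)$ from $\sigma\otimes\sigma$, conditioned on their angle $\phi$ being at most $\pi/4$. Set
$$a_3=2\langle a_1,a_2\rangle a_2-a_1 .$$
Given $a_2$, the map $a_1\mapsto a_3$ is orthogonal and fixes $a_2$. So $(a_2,a_3)$ has the same law as $(a_2,a_1)$. Both consecutive pairs are thus edges and have density at most $1/q_0$.

The law of $(a_1,a_3)$ is rotation invariant, with angle $2\phi$. Its density relative to $\sigma\otimes\sigma$ is the ratio of the two angle densities, namely
$$\frac I{2I_0}\,(2\cos\phi)^{-(d-2)}\le\frac{\pi(d-1)}{\sqrt2}\le3d .$$
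This gives $\kappa\ge1-3dq'$.

Finally, if $\phi>\pi/4-0.45\delta$, then $\langle a_1,a_3\rangle=\cos2\phi<0.9\delta$, so $(a_1,a_3)$ is not a 13-edge. The density of $\phi$ increases on $[0,\pi/4]$. This event therefore has probability at least $0.45\delta/(\pi/4)\ge\delta/2$. □
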